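# The Price of Risk Aversion in Learning Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized auctions that learn click-through rates can be truthful and have regret $\tilde O(\sqrt T)$, provided that bidders are risk neutral. In a known environment this proviso can be removed at no cost, by insuring the bidders. We show that it cannot be removed when the environment has to be learned. If $k$ bidders may be risk averse, however slightly, the optimal regret of a truthful pay-per-click auction rises from $\tilde\Theta(\sqrt{kT})$ to $\tilde\Theta(k^{1/3}T^{2/3})$. For fixed $k$ we determine the whole trade-off between these rates. With regret $R$ and risk aversion at most $a$, the smallest achievable gain from misreporting is $\tilde\Theta(\min\{T/\sqrt R,\ aT^2/R,\ a^2T^4/R^3\})$. The impossibility extends to arbitrary single-parameter mechanisms that interact with an environment. This proves a precise form of the conjecture of Babaioff, Sharma and Slivkins (2014) that their "informational obstacle" is a general phenomenon. The lower bounds apply the instability argument of Chen and Lu (2026) to a bidder's payoff.

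## 1 Introduction

The pay-per-click auction with unknown click-through rates (CTRs) is the basic example of a mechanism that learns while it allocates. Each of $k$ advertisers reports a value per click. The platform then shows one ad in each of $T$ rounds and observes whether it is clicked. Performance is measured by regret, the welfare lost relative to always showing the best ad.

Deterministic mechanisms that are truthful for every click realization face a regret barrier at $T^{2/3}$ (Babaioff, Sharma and Slivkins 2014). Their payments would have to depend on clicks that were never observed. Those authors call this the *informational obstacle*, and they conjecture that it extends to a very general class of mechanisms that interact with an environment. Babaioff, Kleinberg and Slivkins (2015) get around it with random payments that are correct on average, and obtain regret $\tilde O(\sqrt T)$. This works only for bidders who care about nothing but the average.

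**Example 1.** Take two advertisers with CTR $1$ and values $1$ and $1/2$. Run the mechanism of Babaioff, Kleinberg and Slivkins with resampling probability $T^{-1/2}$. With probability $1-T^{-1/2}$ an advertiser pays her full bid for each click, and otherwise she receives a large rebate.

The first advertiser has expected payoff $T/2+o(T)$ whether she bids $1$ or $3/4$. With probability $1-o(1)$, her realized payoff is $0$ under the first bid and $T/4+o(T)$ under the second. Suppose that her marginal utility of money falls linearly from $3/2$ to $1/2$ over $[0,T]$ and is constant elsewhere. Then shading her bid gains her $(7/32+o(1))T$.

Dughmi and Peres (2012) show that such failures can be repaired in a known environment. The mechanism adjusts payments so that a truthful agent receives her expected payoff with certainty. A learning mechanism does not know that expectation. This leaves the following question.

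*Can a learning mechanism get past the informational obstacle without assuming that agents are risk neutral?*

We prove that it cannot, and we determine how much truthfulness must be given up for each reduction in regret.

### 1.1 Contributions

**A trade-off between regret and incentives.** We bound from below the gain that a risk-averse bidder can obtain by misreporting in any low-regret auction (Theorem 1). The bound covers randomized mechanisms with unbounded payments. It assumes truthfulness only in expected utility, over both the clicks and the mechanism's coins. Exact truthfulness forces regret $\tilde\Omega(k^{1/3}T^{2/3})$ at every positive degree of risk aversion.

**The Pareto frontier.** For fixed $k$, one tunable mechanism matches the lower bound up to logarithmic factors, for all degrees of risk aversion at once (Theorem 3). For the bidder of Example 1, it reduces the gain from $\Theta(T)$ to the optimal $\tilde O(\sqrt T)$ and keeps regret $\tilde O(\sqrt T)$.

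**A general informational obstacle.** In any single-parameter problem, a truthful mechanism with low regret must learn each agent's VCG payoff (Theorem 2). Hence the $T^{2/3}$ barrier holds in every finite repeated problem in which the optimal action does not reveal that payoff (Corollary 3).

**Technique.** Chen and Lu (2026) show that a bandit algorithm's pull counts must fluctuate, because their means have to move between instances that the data cannot separate. We apply this reasoning to the winner's payoff. Its target depends on the CTRs of the losing ads, which a low-regret mechanism rarely shows. This forces fluctuations of order $T\sqrt{k/R}$.

The new step is a bound in the opposite direction. A risk-averse bidder will shade her bid if doing so reduces her risk. Summing this constraint along a chain of nearby bids shows that payoff variability is at most the allocation variability accumulated over lower bids, which is $\tilde O(R)$. The two bounds are compatible only if $R=\tilde\Omega(k^{1/3}T^{2/3})$.

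### 1.2 Literature review

**Truthful bandit mechanisms.** The lower bounds of Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) concern truthfulness for individual click realizations. The former paper observes that an impossibility result for truthfulness in expectation must either follow from monotonicity or use bounds on the variability of payments. We derive such a bound from incentives. Wilkens and Sivan (2012) prove that the resampling transformation has optimal payment variance among black-box reductions, and they exhibit the obstacle in two offline auctions.

**Learning VCG payments.** Devanur and Kakade (2009) and Kandasamy et al. (2023) obtain $T^{2/3}$ bounds when tracking VCG revenue or payoffs is part of the objective. The statistical difficulty is the same as ours, but our only objective is welfare. Chen, Feng and Zhao (2026) prove an incentive–regret trade-off of order $T/\sqrt M$ for mechanisms whose payments are frozen after $M$ bid-independent samples. Their incentive notion differs from ours, and our bound places no such restriction on payments.

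**Risk-averse agents.** Maskin and Riley (1984) study auctions for buyers with a known risk attitude. Our solution concept, in which the attitude is unknown and not reported, is that of Dughmi and Peres (2012). Lemma 2 below is a version, for payoff distributions, of the envelope argument of Myerson (1981) and Milgrom and Segal (2002).

**Instability of learning.** Chen and Lu (2026) prove that the product of regret and allocation variability is $\Omega(T^{3/2})$ for algorithms that learn. Wang, Ye and Zhong (2026) sharpen this result and settle its dependence on the number of arms up to a logarithm. Neither paper has bids or payments.

### 1.3 Organization of the paper

Section 2 gives the model. Section 3 states the lower bounds, Section 4 presents the matching mechanism, and Section 5 treats other learning problems. Section 6 proves the lower bounds and Section 7 concludes. The remaining proofs are in the appendices.

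## 2 Preliminary

**Learning problems.** There are $k\ge2$ agents with values $v_i\in[0,1]$, and an unknown environment $\theta\in\Theta$. An outcome $o$ gives agent $i$ the expected quantity $x_i(o,\theta)\in[0,T]$.

A mechanism collects bids in $[0,1]$ and then interacts with the environment. Its *transcript* consists of its coins, actions and observations. The transcript determines the outcome $o$, the realized quantities $C_i\in[0,T]$, and integrable payments $P_i$. Put $W_\theta(v)=\sup_o\sum_jv_jx_j(o,\theta)$. Under truthful bids, the worst-case regret and the noise level are
$$\mathcal R=\sup_{\theta,v}\Big(W_\theta(v)-\mathbb E\sum_jv_jx_j(o,\theta)\Big),\qquad \nu=\sup_{\theta,v,i}\mathbb E|C_i-x_i(o,\theta)|.$$

**Bandit auctions.** Here $T\ge k$ and $\theta=(\mu_1,\dots,\mu_k)\in[0,1]^k$. In each round the mechanism shows one agent $j$ and observes an independent Bernoulli$(\mu_j)$ click. If agent $i$ is shown $N_i$ times, then $x_i=\mu_iN_i$, and $C_i$ is her number of clicks.

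**Incentives.** Fix an agent, the environment and the other bids. If she has value $v$ and bids $b$, her payoff is
$$U(v,b)=vC(b)-P(b).$$
We write $U(v)=U(v,v)$. For $a\ge0$, let $\mathcal U_a$ be the set of concave differentiable functions $u:\mathbb R\to\mathbb R$ such that $1/2\le u'\le3/2$ and $u'$ is $a$-Lipschitz. Thus $a$ bounds absolute risk aversion up to a factor of two, and $a=0$ is risk neutrality.

**Definition 1.** A mechanism is *$(a,\varepsilon)$-truthful* if
$$\mathbb E\,u(U(v))\ge\mathbb E\,u(U(v,b))-\varepsilon$$
for every agent, environment and profile of other bids, all $v,b\in[0,1]$, and all $u\in\mathcal U_a$. It is *$a$-truthful* if this holds with $\varepsilon=0$. It is *normalized* if an agent who bids zero pays zero almost surely.

A mechanism that is truthful for every realization of clicks and coins is $a$-truthful for all $a$.

### 2.1 Additional notation

We write $\lambda=1+\ln T$, and use $\mathrm{TV}$ and $\mathrm{KL}$ for total variation distance and relative entropy. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\lambda$. In Section 4 and Appendix A, $A\lesssim B$ means $A\le C_k\lambda^{C}B$, where $C$ is absolute and $C_k$ depends only on $k$.

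## 3 An Impossibility Theorem

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $a>0$, and let a normalized $(a,\varepsilon)$-truthful bandit auction have $\mathcal R\le R$, where*
$$k\le R\le\frac{k^{1/3}T^{2/3}}{(528\lambda)^{2/3}}.$$
*Then*
$$\varepsilon\ \ge\ \frac c{\lambda^2}\min\left\{T\sqrt{\frac kR},\ \frac{akT^2}R,\ \frac{a^2k^2T^4}{R^3}\right\}.$$

The proof is in Section 6.

**On normalization.** Normalization follows from two standard requirements on an agent of value zero: she is not subsidized in expectation, and she is willing to participate. These say that $\mathbb EP\ge0$ and $\mathbb Eu(-P)\ge u(0)$ for all $u\in\mathcal U_a$. Taking $u$ strictly concave, Jensen's inequality gives $P=0$ almost surely.

**On the utilities used.** The proof needs only the linear utility and the translates of one concave utility. It therefore applies even if the designer knows the shape of the risk-averse agents' utility and is unsure only of their initial wealth.

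### 3.1 A closer look at different regimes

**Exact truthfulness.** For $\varepsilon=0$, the size of $a$ does not matter.

**Corollary 1.** *For every $a>0$, the optimal regret of normalized $a$-truthful bandit auctions is $\tilde\Theta(k^{1/3}T^{2/3})$. The hidden factors do not depend on $a$ or $k$.*

*Proof.* Suppose that all values are $1$, one uniformly random agent has CTR $1$, and the others have CTR $0$. On average at least $(k-1)/2$ rounds pass before she is shown, so $\mathcal R\ge k/4$. Theorem 1 with $R=4\mathcal R$ and $\varepsilon=0$ now gives $4\mathcal R>k^{1/3}T^{2/3}/(528\lambda)^{2/3}$.

For the upper bound, the two-phase mechanism of Babaioff, Sharma and Slivkins (2014) is normalized, is truthful for every click realization, and has regret $\tilde O(k^{1/3}T^{2/3})$. ∎

At $a=0$ the optimal regret is $\tilde\Theta(\sqrt{kT})$ (Babaioff, Kleinberg and Slivkins 2015). The optimal rate therefore jumps at risk neutrality.

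**Risk aversion at the scale of the stakes.** If $a=1/T$, as in Example 1, marginal utility changes by a constant over a payoff range of length $T$. For fixed $k$ and $R\ge\sqrt T$ in the range of Theorem 1, the bound reads $\varepsilon R^3=\tilde\Omega(T^2)$.

### 3.2 How general is the obstacle?

Return to an arbitrary learning problem, and fix values $v$ and an agent $i$. Her VCG payoff is
$$G_\theta=W_\theta(v)-W_\theta(0,v_{-i}).$$
Let $m_\theta\le\infty$ be the number of linear pieces of the convex function $W_\theta(\cdot,v_{-i})$ on $[0,1]$. Let $\mathsf P_\theta$ be the law of the transcript under bids $v$.

**Theorem 2.** *Let a normalized mechanism be $a$-truthful for some $a>0$, and suppose that $\mathcal R\le R$ with $0<R\le T$. Put*
$$\Gamma_\theta=\nu+\min\Big\{4\sqrt{RT},\ 2m_\theta R\big(1+\ln(T/R)\big)\Big\}.$$
*Then $\mathbb E_\theta|U(v_i)-G_\theta|\le\Gamma_\theta$ for every $\theta$. Consequently, for any two environments,*
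$$|G_\theta-G_{\theta'}|\,\big(1-\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta'})\big)\le\Gamma_\theta+\Gamma_{\theta'}.$$

The mechanism must therefore distinguish any two environments whose VCG payoffs are far apart, even if the same outcome is optimal in both. The conjecture of Babaioff, Sharma and Slivkins was stated informally, and Theorem 2 is our formalization of it. The theorem assumes nothing about the form of the interaction, and it includes their deterministic truthful mechanisms.

## 4 Achievability and Pareto Frontier

In this section $k$ is fixed and $T$ is large. The mechanism splits the horizon into blocks and runs independently in each. Apart from a few posted-price rounds, it charges an agent her bid for each click she wins and refunds an unbiased estimate of her expected surplus. It also perturbs the allocation, so that a misreport which changes her risk noticeably costs her noticeably in expectation.

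For a block of length $\tau$, set
$$q=\tau^{-1/2},\qquad n_\ell=2^\ell\lceil\sqrt\tau\rceil,\qquad r(n)=2\sqrt{\lambda/\max\{n,1\}},$$
and let $L$ be the largest integer with $6kn_L\le\tau$.

The rule $\mathrm{UCB}_\ell$ takes bids $b$, boosts $z\in\mathbb R^k$, a horizon, and a stream of clicks $X_j$ for each agent. Let $\bar X_j(n)$ be the mean of the first $n$ entries, with $\bar X_j(0)=0$. An agent $j$ who has been shown $n$ times has score
$$b_j\big(\bar X_j(n\wedge n_\ell)+r(n\wedge n_\ell)\big)+z_j.$$
The agent with the highest score is shown, with ties going to the smallest index. The rule reads at most $n_\ell$ entries of each stream.

**Algorithm 1 (one block).**

1. Draw independent centered Cauchy boosts $z_1,\dots,z_k$ of scale $q$. Draw independent levels $\Lambda,\Lambda'\in\{0,\dots,L\}$ with $\Pr(\Lambda\ge\ell)=\Pr(\Lambda'\ge\ell)=2^{-\ell}$ for $\ell\le L$. Put $H=\tau-kn_0-2kn_\Lambda$, and define $H'$ from $\Lambda'$ in the same way.
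2. Show each agent $j$ for $2n_\Lambda$ rounds, free of charge. Record her clicks as two streams $X_j$ and $Y_j$ of length $n_\Lambda$.
3. For each $j$, draw a uniform price $p_j\in[0,1]$. For $n_0$ rounds, show $j$ at price $p_j$ per click if $b_j>p_j$. Otherwise show agent $j+1\pmod k$ for free.
4. Run $\mathrm{UCB}_L$ afresh for the remaining $H$ rounds, with bids $b$ and boosts $z$. Let $C_i'$ be the number of clicks that agent $i$ receives in this step.
5. For each agent $i$, level $\ell\le\Lambda$ and bid $s$, simulate $\mathrm{UCB}_\ell$ with bids $(s,b_{-i})$, boosts $z$, horizon $H'$ and the streams $X$. Let $N_\ell(s)$ be the number of times it shows $i$. Put $F_\ell(s)=\bar Y_i(n_\ell)N_\ell(s)$ and
$$\hat c(s)=F_0(s)+\sum_{\ell=1}^{\Lambda}2^\ell\big(F_\ell(s)-F_{\ell-1}(s)\big).$$
Charge agent $i$ the further amount $b_iC_i'-\int_0^{b_i}\hat c(s)\,ds$, which may be negative.

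Several ingredients are borrowed. The index is that of Auer, Cesa-Bianchi and Fischer (2002). Unbiased estimation of the payment integral goes back to Archer et al. (2004), and the random truncation in step 5 is due to McLeish (2011) and Rhee and Glynn (2015). Using strict incentives to absorb small distortions follows Fiat et al. (2013).

**Theorem 3.** *Fix $k$. For all large $T$ and all $R\in[\sqrt T,T^{2/3}]$, Algorithm 1 with blocks of length between $\lceil T^2/R^2\rceil$ and $2\lceil T^2/R^2\rceil$ is normalized, is exactly truthful for risk-neutral agents, and has $\mathcal R\lesssim R$. For every $a>0$ it is $(a,\varepsilon)$-truthful with*
$$\varepsilon\lesssim\min\left\{\frac T{\sqrt R},\ \frac{aT^2}R,\ \frac{a^2T^4}{R^3}\right\}.$$

The proof is in Appendix A. Combining Theorems 1 and 3 with Corollary 1 gives the frontier.

**Corollary 2.** *Fix $k$. Up to logarithmic factors in $R$ and $\varepsilon$, the least $\varepsilon$ attainable by a normalized bandit auction with regret $R\ge\sqrt T$ is zero above $R=T^{2/3}$. Below that point it is as follows.*

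| Degree of risk aversion | Least gain from misreporting |
|---|---|
| $a\le R^2/T^2$ | $a^2T^4/R^3$ |
| $R^2/T^2\le a\le\sqrt R/T$ | $aT^2/R$ |
| $a\ge\sqrt R/T$ | $T/\sqrt R$ |

The last two rows are the premium that the agent would pay to shed a risk of size $T/\sqrt R$. In the first row that premium is smaller than $R$, and the mechanism can spend regret to make bid shading less attractive.

## 5 Implications

**Implications for repeated decision problems.** A *finite problem* has finitely many actions and states, and an environment is a distribution on states. In each round the mechanism chooses an action and a state is drawn independently. The pair gives each agent a quantity in $[0,1]$ and produces a signal that reveals at least these quantities. The outcome is the sequence of actions. Without incentive constraints, treating the actions as arms gives regret $\tilde O(\sqrt T)$.

Call the problem *obstructed* if $\Theta$ contains a segment $[\theta_0,\theta_1]$ of full-support distributions, and there are values $v$, an agent $i$ and an action $A^*$ such that:

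1. $A^*$ is the unique optimal action under both $\theta_0$ and $\theta_1$;
2. the signal of $A^*$ has the same law under $\theta_0$ and $\theta_1$;
3. $G_{\theta_0}\ne G_{\theta_1}$.

**Corollary 3.** *In an obstructed finite problem, every normalized mechanism that is $a$-truthful for some $a>0$ has $\mathcal R=\Omega((T/\log T)^{2/3})$. The constant depends only on the problem.*

**Implications for serving several agents at once.** In a *selection problem*, the actions form a fixed family of subsets of agents. Each served agent gets an independent Bernoulli click with unknown mean, and only these clicks are observed. Examples are auctions with several identical slots and auctions with matroid or knapsack constraints. These problems can be classified completely.

**Corollary 4.** *Let $a>0$. In a selection problem, the optimal regret of normalized $a$-truthful mechanisms is zero if one action contains all the others. Otherwise it is $\tilde\Theta(T^{2/3})$.*

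Both corollaries are proved in Appendix B.

## 6 Proof of Theorems 1 and 2

We use two lemmas. The first says that a statistic must fluctuate if its target differs between two laws that are hard to distinguish. It is a two-point inequality in the style of Le Cam. Chen and Lu (2026, Lemma 1) use it with a pull count as the statistic and its two means as the targets.

**Lemma 1.** *For probability measures $\mathsf P,\mathsf Q$, a statistic $Z$, and reals $m,m'$,*
$$\mathbb E_{\mathsf P}|Z-m|+\mathbb E_{\mathsf Q}|Z-m'|\ge|m-m'|\big(1-\mathrm{TV}(\mathsf P,\mathsf Q)\big)\ge\tfrac12|m-m'|e^{-\mathrm{KL}(\mathsf P\|\mathsf Q)}.$$

*Proof.* Integrate $|Z-m|+|Z-m'|\ge|m-m'|$ against $\min\{d\mathsf P,d\mathsf Q\}$. The second step is the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2). ∎

The second lemma bounds payoff variability by allocation variability. Fix an agent, the environment and the other bids, and write $c(s)=\mathbb EC(s)$.

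**Lemma 2.** *Let a mechanism be normalized and $(a,\varepsilon)$-truthful with $a>0$. Take bids $0=s_0\le s_1\le\dots\le s_n\le1$ with steps $\delta_j=s_{j+1}-s_j$, any reals $g_0,\dots,g_{n-1}$, and $\eta\in(0,1/2]$. Then*
$$\mathbb E\Big|U(s_n)-\sum_{j<n}\delta_jg_j\Big|\le\sum_{j<n}\delta_j\,\mathbb E|C(s_j)-g_j|+\frac\eta{2a}+\frac1\eta\sum_{j<n}\Big(\delta_j\big(c(s_{j+1})-c(s_j)\big)+2\varepsilon\Big).$$

*Proof.* Let $\varphi(x)=ax^2/2$ for $|x|\le\eta/a$, and $\varphi(x)=\eta|x|-\eta^2/(2a)$ otherwise. This function is convex and $\eta$-Lipschitz, and $\varphi(x)\ge\eta|x|-\eta^2/(2a)$ everywhere. Put
$$m_j=\sum_{l<j}\delta_lg_l,\qquad \Phi_j=\mathbb E\varphi(U(s_j)-m_j).$$
Normalization gives $\Phi_0=0$.

The utility $u(x)=x-\varphi(x-m_{j+1})$ belongs to $\mathcal U_a$. An agent of value $s_{j+1}$ who bids $s_j$ receives $U(s_j)+\delta_jC(s_j)$. Her incentive constraint rearranges to
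$$\Phi_{j+1}\le\mathbb E\varphi\big(U(s_j)+\delta_jC(s_j)-m_{j+1}\big)+\big[\mathbb EU(s_{j+1})-\mathbb EU(s_j)-\delta_jc(s_j)\big]+\varepsilon.$$
By the Lipschitz property, the first term is at most $\Phi_j+\eta\delta_j\mathbb E|C(s_j)-g_j|$.

Next consider a risk-neutral agent of value $s_j$ who could bid $s_{j+1}$. Her constraint is
$$\mathbb EU(s_j)\ge\mathbb EU(s_{j+1})-\delta_jc(s_{j+1})-\varepsilon.$$
Hence the bracket is at most $\delta_j(c(s_{j+1})-c(s_j))+\varepsilon$. Sum over $j$, apply the lower bound on $\varphi$, and divide by $\eta$. ∎

**Proof of Theorem 1.** Put $\sigma=T\sqrt{k/R}$. The upper bound on $R$ says that $\sigma\ge528\lambda R$. Agents $2,\dots,k$ have value and bid $1$ throughout.

*Step 1: the payoff must fluctuate.* Let $\theta$ have $\mu_1=1$ and $\mu_j=1/4$ for $j\ge2$, and let agent 1 bid $1$. Each round given to another agent costs $3/4$. Thus some $j\ge2$ has
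$$\mathbb E_\theta N_j\le\frac{4R}{3(k-1)}\le\frac{8R}{3k}.$$
Obtain $\theta'$ by raising this $\mu_j$ by $\gamma=\frac14\sqrt{k/R}\le\frac14$. The relative entropy between the two click distributions of agent $j$ is at most $16\gamma^2/3$. By the chain rule,
$$\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})\le\frac{8R}{3k}\cdot\frac{16\gamma^2}3=\frac89.$$
Let $w=\max_{l\ge2}\mu_l$. The targets $T(1-w)$ in the two environments differ by $T\gamma=\sigma/4$. By Lemma 1, one of the two environments satisfies
$$\mathbb E|U(1)-T(1-w)|\ge\frac\sigma{16e}\ge\frac\sigma{44}.\tag{1}$$
Fix that environment.

*Step 2: truthfulness limits the fluctuation.* Since $\mu_1=1$, we have $C(s)=N_1$. The regret bound at value $s$ gives
$$(w-s)c(s)\le R\quad(s<w),\qquad (s-w)(T-c(s))\le R\quad(s>w).$$
Cut $[0,1]$ at $w$ and at those points $w\pm2^lR/T$, $l\ge0$, that lie inside it. This produces at most $4+2\log_2T\le4\lambda$ closed intervals. Set $g_I=0$ for intervals $I$ to the left of $w$, and $g_I=T$ for those to the right. Each interval has length at most $R/T$ or at most its distance from $w$. Therefore
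$$|I|\cdot\mathbb E|C(s)-g_I|\le R\qquad\text{for all }s\in I.\tag{2}$$

Divide each interval into $n$ equal steps and apply Lemma 2, with $g_j=g_I$ on the steps in $I$. Then $\sum_j\delta_jg_j=T(1-w)$. By (2), each interval contributes at most $R$ to the first sum.

Within $I$, the terms $\delta_j(c(s_{j+1})-c(s_j))$ telescope. On $I$ the function $c$ stays on one side of $g_I$ and within $R/|I|$ of it, so these terms sum to at most $R/n$. We obtain
$$\mathbb E|U(1)-T(1-w)|\le4\lambda R+\frac\eta{2a}+\frac{4\lambda}\eta\Big(\frac Rn+2n\varepsilon\Big).\tag{3}$$
Take $n=\lceil\sqrt{R/\varepsilon}\rceil$, or let $n\to\infty$ if $\varepsilon=0$. The last parenthesis can then be replaced by $3\sqrt{\varepsilon R}+2\varepsilon$.

*Step 3: comparison.* Choose $\eta=\min\{1/2,a\sigma/66\}$. Each of the first two terms of (3) is at most $\sigma/132$. With $\pi=\min\{\sigma,a\sigma^2\}$, inequalities (1) and (3) give
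$$4\lambda\big(3\sqrt{\varepsilon R}+2\varepsilon\big)\ge\frac{\eta\sigma}{132}\ge\frac\pi{66\cdot132}.$$
Hence $\varepsilon\ge c\lambda^{-2}\min\{\pi,\pi^2/R\}$ for an absolute constant $c>0$. Since $\sigma\ge R$, this minimum equals $\min\{\sigma,a\sigma^2,a^2\sigma^4/R\}$. ∎

**Proof of Theorem 2.** Write $W(s)=W_\theta(s,v_{-i})$. Let $W'\in[0,T]$ be its right derivative, with the left derivative used at $1$. When the agent bids $s$, let $\rho\ge0$ be the amount by which the welfare of the outcome $o$ falls short of $W(s)$. Then $\mathbb E\rho\le R$, and for every $s'\in[0,1]$,
$$W(s')\ge W(s)-\rho+(s'-s)x_i(o,\theta).\tag{4}$$
We derive two upper bounds on $\mathbb E|x_i(o,\theta)-W'(s)|$.

Suppose first that $m_\theta<\infty$. Let $d(s)$ be the distance from $s$ to the nearest endpoint of a linear piece. Taking $s'=s\pm d(s)$ in (4) gives the bound $e_1(s)=\min\{T,R/d(s)\}$, and
$$\int_0^1e_1\le2m_\theta\int_0^1\min\{T,R/t\}\,dt=2m_\theta R\big(1+\ln(T/R)\big).$$

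In general, let $d=\frac12\sqrt{R/T}$. For $s\in[d,1-d]$, inequality (4) and convexity give
$$W'(s-d)-\rho/d\le x_i(o,\theta)\le W'(s+d)+\rho/d.$$
So a second bound is $e_2(s)=W'(s+d)-W'(s-d)+R/d$ on $[d,1-d]$, with $e_2(s)=T$ elsewhere. It satisfies $\int_0^1e_2\le4dT+R/d=4\sqrt{RT}$.

Apply Lemma 2 with $\varepsilon=0$, $s_j=jv_i/n$ and $g_j=W'(s_j)$. Its last sum telescopes and is at most $T/n$. The functions $W'$, $e_1$ and $e_2$ are Riemann integrable, and $\int_0^{v_i}W'=G_\theta$. Letting $n\to\infty$ and then $\eta\to0$ gives $\mathbb E|U(v_i)-G_\theta|\le\Gamma_\theta$.

The payoff is a function of the transcript, so the second claim follows from Lemma 1. ∎

## 7 Concluding Remarks

Learning with low regret leaves the winner's payoff uncertain, and exact truthfulness for risk-averse agents leaves no room for that much uncertainty. This restores the $T^{2/3}$ barrier for randomized mechanisms and extends it well beyond the single-slot auction. Three questions remain.

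- The dependence on $k$ is sharp for exact truthfulness, but Theorem 3 treats $k$ as fixed. We do not know whether Theorem 1 is sharp in $k$ for $\varepsilon>0$.
- Our bounds match only up to logarithmic factors.
- When $W_\theta$ is strictly convex, Theorem 2 gives only $\Gamma_\theta\le\nu+4\sqrt{RT}$, which is consistent with regret $\sqrt T$. Such problems may have a different optimal rate.

## Appendix A. Proof of Theorem 3

We first analyze one block. Since $\tau\ge T^{2/3}$ and $T$ is large, $L$ is well defined, $n_L>\tau/(12k)$, and $H\ge\tau/2$. Put $\kappa=\tau^{3/2}=\tau^2q$. The law of $\Lambda$ gives
$$\mathbb E(\tau-H)\lesssim\sqrt\tau,\qquad\mathbb E(\tau-H)^2\lesssim n_0n_L\lesssim\kappa.\tag{5}$$
The boosts satisfy
$$\Pr(|z_j|\ge t)\le\frac{2q}{t+q},\qquad\mathbb E\frac1{q^2+(x+z_j)^2}=\frac2{x^2+4q^2}.\tag{6}$$
The identity holds because Cauchy scales add under convolution. The tail bound implies $\mathbb E\min\{1,|z_j|\}\lesssim q$ and $\mathbb E\min\{1,z_j^2\}\lesssim q$.

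Fix an agent $i$ and the other bids, and write $\mu=\mu_i$. If $\mu=0$ her payoff is always zero, so in analyzing her incentives we assume $\mu>0$.

We couple the runs for all of her bids. They share the same coins and the same click realizations in steps 2 and 3. In step 4, the $n$-th display of an agent returns the $n$-th entry of a fresh stream, also shared across runs. We extend $X_j$ and $Y_j$ to length $n_L$ with unobserved samples. Then every $F_\ell$ is defined, and these variables are jointly independent of $\Lambda$.

### A.1 The index rule

Call a family of streams *good* if $|\bar X_j(n)-\mu_j|\le r(n)$ for all $j$ and all $0\le n\le n_L$. By Hoeffding's inequality, this fails with probability at most $2kn_Le^{-8\lambda}\le T^{-6}$. Put
$$w=\max_{j\ne i}(b_j\mu_j+z_j),\qquad g=s\mu+z_i-w,$$
where $s$ is the bid of agent $i$.

**Lemma 3.** *Fix the boosts and a horizon $h\le\tau$. Let $N$ be the number of times that $\mathrm{UCB}_\ell$ shows agent $i$.*

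*(a) Raising the score of $i$ at each of her counts, with the other agents' scores unchanged, cannot decrease $N$.*

*(b) The bound $|N-h\mathbf 1\{g>0\}|\lesssim\tau/(1+n_\ell g^2)$ holds for all good streams, and also in expectation over the streams.*

*Proof.* (a) The individual counts of the other agents are determined by their total count. Hence, whenever the two runs have shown $i$ equally often by a given round, they are in the same state. If the run with lower scores then shows $i$, so does the other run. The lower run therefore never overtakes.

(b) For good streams, the score of agent $j$ at count $n$ lies between $b_j\mu_j+z_j$ and $b_j\mu_j+z_j+2r(n\wedge n_\ell)$. If $n_\ell g^2\le16\lambda$, the trivial bound $\tau$ suffices.

Otherwise $2r(n_\ell)<|g|$. Consider an agent whose boosted value $b_j\mu_j+z_j$ is at least $|g|$ below the largest. She can be shown only at counts $n$ with $\max\{n,1\}\le16\lambda/g^2$, hence at most $32\lambda/g^2$ times. This applies to all $j\ne i$ if $g>0$, and to $i$ if $g<0$. The pathwise bound follows because $n_\ell\le\tau$.

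For arbitrary streams, a score minus the corresponding boosted value lies in $[-1,1+2\sqrt\lambda]$. So the error is zero if $|g|>2+2\sqrt\lambda$. For smaller $|g|$ we have $1+n_\ell g^2\lesssim T$, and bad streams contribute at most $\tau T^{-6}$. ∎

**Regret.** Steps 2 and 3 cost $\lesssim\sqrt\tau$ by (5). For good streams, showing an agent at count $n$ in step 4 costs at most $\min\{1,2\max_j|z_j|\}+2r(n\wedge n_L)$. The first term has expectation $\lesssim q$, and the second sums to $\lesssim\sqrt\tau$ over the block. Thus
$$\text{the regret of a block is }\lesssim\sqrt\tau.\tag{7}$$

### A.2 Means and variances

In this subsection, all expectations are conditional on $z_{-i}$, so $w$ is fixed. Define
$$\Delta(s)=|s\mu-w|+q,\qquad\psi(s)=\mu/\Delta(s),\qquad\bar c(s)=\mathbb EC_i'(s).$$
The function $1/\psi$ is $1$-Lipschitz, and $\int_0^1\psi\le2\ln(1+1/q)\lesssim1$.

**Lemma 4.** *For $0\le s\le s'\le1$:*

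*(a) $\mathbb E\hat c(s)=\bar c(s)$;*

*(b) $\mathbb E\big(\hat c(s)-\mu\tau\mathbf 1\{s\mu>w\}\big)^2\lesssim\kappa\big(\mu+\psi(s)^2\big)$;*

*(c) $\operatorname{Var}C_i'(s)\lesssim\kappa\mu\big(1+\psi(s)\big)$;*

*(d) $\bar c(s')-\bar c(s)\gtrsim\sqrt\tau\int_s^{s'}\psi^2$.*

*Proof.* (a) Averaging over $\Lambda$ turns $\hat c(s)$ into $F_L(s)$, whose mean is $\mu\mathbb EN_L(s)$. The count $N_L(s)$ has the same law as the number $N$ of displays of $i$ in step 4. Finally, $C_i'(s)-\mu N$ is a sum of martingale differences, with mean zero and second moment at most $\mu\tau$.

(b) Put $N^*=H'\mathbf 1\{g>0\}$. Since $n_\ell q^2\le1$, we have $1+n_\ell g^2\ge n_\ell(q^2+g^2)$. Lemma 3(b) and (6) give
$$\mathbb E(N_\ell(s)-N^*)^2\le\tau\,\mathbb E|N_\ell(s)-N^*|\lesssim\frac{\tau^2}{n_\ell\Delta(s)^2}.\tag{8}$$
The indicators of $g>0$ and $s\mu>w$ differ only if $|z_i|\ge|s\mu-w|$. By (5) and (6),
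$$\mathbb E\big(N^*-\tau\mathbf 1\{s\mu>w\}\big)^2\lesssim\kappa\big(1+1/\Delta(s)\big).\tag{9}$$
Since $\operatorname{Var}\bar Y_i(n_\ell)\le\mu/n_\ell$, inequality (8) yields
$$\mathbb E(F_\ell(s)-\mu N^*)^2\lesssim\frac{\tau^2}{n_\ell}\big(\mu+\psi(s)^2\big).$$
The level-$\ell$ correction in $\hat c(s)$ has $L^2$ norm $2^{\ell/2}\|F_\ell(s)-F_{\ell-1}(s)\|_2$. Also $2^\ell\tau^2/n_\ell\le\kappa$ and $L\lesssim1$. The triangle inequality now gives
$$\mathbb E(\hat c(s)-\mu N^*)^2\lesssim\kappa\big(\mu+\psi(s)^2\big).$$
Combine this with (9), using $\mu^2/\Delta=\mu\psi\le\mu+\psi^2$.

(c) For $\ell=L$, the right side of (8) is $\lesssim\tau/\Delta(s)^2\le\kappa/\Delta(s)$. With (9), this gives $\operatorname{Var}N\lesssim\kappa(1+1/\Delta(s))$. Multiply by $\mu^2$ and use the martingale bound from (a).

(d) Fix $H$ and good streams for step 4. Write $N(s,y)$ for the number of displays of $i$ when her bid is $s$ and her boost is $y$. Raising her bid by $\delta$ raises each of her scores by at least $\delta\mu$. Lemma 3(a) gives
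$$N(s+\delta,y)\ge N(s,y+\delta\mu).$$

Let $y_0=w-s\mu$. By Lemma 3(b), there is a deterministic $K\lesssim1$ such that $N(s,y)\le\tau/8$ for $y\le y_0-Kq$, and $N(s,y)\ge3\tau/8$ for $y\ge y_0+Kq$. The nondecreasing step function $N(s,\cdot)$ therefore has jumps of total size at least $\tau/4$ in $[y_0-Kq,y_0+Kq]$.

Within distance $q$ of that interval, the density of $z_i$ is $\gtrsim q/\Delta(s)^2$. For $0<\delta\le q$ it follows that
$$\mathbb E_{z_i}\big[N(s+\delta,z_i)-N(s,z_i)\big]\gtrsim\tau\cdot\delta\mu\cdot\frac q{\Delta(s)^2}.$$
The streams are good with probability at least $1/2$. For bad streams the difference is still nonnegative, by Lemma 3(a). Multiplying by $\mu$ gives $\bar c(s+\delta)-\bar c(s)\gtrsim\delta\sqrt\tau\,\psi(s)^2$. Sum over a partition of $[s,s']$ and let its mesh tend to zero. ∎

### A.3 From variances to incentives

Expectations are unconditional again, unless stated otherwise.

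**Lemma 5.** *For the payoff in one block and any $v,b$, the difference $D=U(v)-U(v,b)$ satisfies*
$$\mathbb ED\ge0,\qquad\mathbb ED^2\lesssim\tau\,\mathbb ED,\qquad\operatorname{Var}U(v)\lesssim\kappa.$$

*Proof.* Let $B(v,b)$ be the payoff from steps 2 and 3. Then
$$U(v,b)=B(v,b)+(v-b)C_i'(b)+\int_0^b\hat c(s)\,ds.$$
So $D=D_1+D_2$, where
$$D_1=B(v,v)-B(v,b),\qquad D_2=\int_b^v\big(\hat c(s)-C_i'(b)\big)ds.$$
Let $I$ be the interval between $b$ and $v$, let $d=|v-b|$, and put $J=\int_I|v-s|\psi(s)^2ds$.

Condition on $z_{-i}$. The posted price gives $0\le D_1\le\tau$ and $\mathbb ED_1=n_0\mu d^2/2$. Lemma 4(a) and (d) give $\mathbb ED_2=\int_I|\bar c(s)-\bar c(b)|\,ds$, which is at most $\tau$ and $\gtrsim\sqrt\tau J$. Hence
$$\mathbb ED\gtrsim\sqrt\tau\,(\mu d^2+J).\tag{10}$$
Lemma 4(b) and (c), with Minkowski's inequality, give
$$\operatorname{Var}D_2\lesssim\kappa\Big(\mu d^2+\Big(\int_I\psi\Big)^2+\mu d^2\psi(b)\Big).\tag{11}$$

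To bound the last two terms, note that $\frac23\psi(t)\le\psi(s)\le2\psi(t)$ whenever $|s-t|\le1/(2\psi(t))$.

- If $d\psi(v)\le1/2$, then $(\int_I\psi)^2\le4d^2\psi(v)^2\le18J$. Otherwise, integrating over the part of $I$ within $1/(2\psi(v))$ of $v$ gives $J\ge1/18$, while $\int_I\psi\lesssim1$. In both cases $(\int_I\psi)^2\lesssim J$.
- If $\psi(b)\le1$, then $\mu d^2\psi(b)\le\mu d^2$. Otherwise, integrating over the part of $I$ within $d/(2\psi(b))$ of $b$ gives $J\ge d^2\psi(b)/9$.

Thus (10) and (11) imply $\operatorname{Var}D_2\lesssim\tau\,\mathbb ED$. Also $\mathbb ED_1^2+(\mathbb ED_2)^2\le\tau\,\mathbb ED$. Therefore $\mathbb ED^2\lesssim\tau\,\mathbb ED$ given $z_{-i}$. Averaging over $z_{-i}$ proves the first two claims.

For the third claim, $|B(v,v)|\le\tau-H$, which is controlled by (5). By Lemma 4(b) and $\int_0^1\psi\lesssim1$, the variable $\int_0^v\hat c$ is within $\lesssim\sqrt\kappa$ in $L^2$ of
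$$\int_0^v\mu\tau\mathbf 1\{s\mu>w\}\,ds=\tau(v\mu-w^+)^+.$$
This quantity differs from its value at $z=0$ by at most $\tau\min\{1,\max_j|z_j|\}$, whose second moment is $\lesssim\kappa$. ∎

**Proof of Theorem 3.** Normalization is immediate from the payment rule. There are at most $R^2/T$ blocks, each of length $\lesssim T^2/R^2$. By (7), $\mathcal R\lesssim R$.

Now let $U(v)$ and $D$ denote totals over all blocks, and put $V=\operatorname{Var}U(v)$. The blocks are independent, so Lemma 5 gives
$$\mathbb ED\ge0,\qquad V\lesssim T^2/R,\qquad\operatorname{Var}D\le M\,\mathbb ED\quad\text{with }M\lesssim T^2/R^2.$$
The first inequality is exact truthfulness for risk-neutral agents.

Let $u\in\mathcal U_a$. By Jensen's inequality and $\mathbb ED\ge0$, the gain from bidding $b$ is at most
$$u(\mathbb EU(v))-\mathbb Eu(U(v))\le\min\{\tfrac32\sqrt V,\ \tfrac12aV\}.$$
This gives the first two terms of the theorem.

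For the third term, concavity gives $u(U(v)-D)-u(U(v))\le-u'(U(v))D$. The variable $u'(U(v))$ has mean at least $1/2$ and standard deviation at most $a\sqrt V$. By the Cauchy–Schwarz inequality, the gain is at most
$$-\tfrac12\mathbb ED+a\sqrt{VM\,\mathbb ED}\le\tfrac12a^2VM\lesssim\frac{a^2T^4}{R^3}.\qquad∎$$

## Appendix B. Proofs for Section 5

**Proof of Corollary 3.** Constants here depend only on the problem. Put $R=\max\{\mathcal R,1\}$. We may assume that $R\le T$. Each $C_i-x_i(o,\theta)$ is a sum of $T$ bounded martingale differences, so $\nu\le\sqrt T$. Also $m_\theta$ is at most the number of actions.

Welfare is linear in $\theta$, so $A^*$ beats every other action by a fixed margin along the whole segment. Under bids $v$, the other actions are therefore played $O(R)$ times in expectation.

Following the chain argument of Chen and Lu (2026, Lemma 2), divide the segment into $n=\lceil\sqrt R\rceil$ equal steps. The total change in $G_\theta$ is a fixed nonzero multiple of $T$. Hence some neighbors $\theta,\theta'$ satisfy $|G_\theta-G_{\theta'}|=\Omega(T/n)$.

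Full support gives $\mathrm{KL}(\theta\|\theta')=O(n^{-2})$, and rounds that play $A^*$ contribute no relative entropy. So $\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})=O(R/n^2)=O(1)$, and $1-\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta'})=\Omega(1)$. Theorem 2 now gives $T/\sqrt R=O(\sqrt T+R\log T)$, which implies the claim. ∎

**Proof of Corollary 4.** If one action contains all the others, play it in every round and charge nothing.

Otherwise, let $A^*$ be a maximal action, and choose an agent $j\notin A^*$ who belongs to some action. Let $S\subseteq A^*$ be minimal such that no action contains $S\cup\{j\}$. Then $S$ is nonempty, and we pick $i\in S$.

Give value $1$ to the agents in $S\cup\{j\}$, value $1/(4k)$ to those in $A^*\setminus S$, and value $0$ to the rest. Let all CTRs be $3/4$, except that $\mu_j$ ranges over $[1/4,1/2]$. These environments form a segment of full-support distributions. We check the three conditions of Section 5.

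1. An action that misses a member of $S$ has welfare per round at most $\frac34(|S|-1)+\frac12+\frac3{16}<\frac34|S|$. An action that contains $S$ excludes $j$, and unless it equals $A^*$ it misses a member of $A^*\setminus S$. So $A^*$ is uniquely optimal.
2. The signal of $A^*$ does not depend on $\mu_j$.
3. By minimality of $S$, some action contains $(S\setminus\{i\})\cup\{j\}$. With $v_i$ set to zero, the optimal welfare per round therefore exceeds $\frac34(|S|-1)+\mu_j$ by an amount in $[0,3/16]$. It differs between the two ends of the segment, while $W_\theta(v)$ does not.

The problem is obstructed, and Corollary 3 gives the lower bound.

For the upper bound, play each action $\lceil T^{2/3}\rceil$ times for free and form empirical CTRs $\hat\mu$. In all later rounds, play the action $A$ that maximizes $\sum_{l\in A}b_l\hat\mu_l$, with ties broken in a fixed order. Charge each served agent, per click, the infimum of the bids at which she would be served. This mechanism is normalized and truthful for every click realization. For every agent who belongs to some action, $\mathbb E|\hat\mu_l-\mu_l|\le T^{-1/3}$, so the regret is $O(T^{2/3})$. ∎
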